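# Existence of Approximate Solutions of Systems of Generalized Vector Variational Inequalities under Pseudomonotonicity$^+$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of generalized vector variational inequalities under pseudomonotonicity$^+$, the weakest of four notions introduced by Al-Homidan, Ansari and Schaible. The constraint sets are weakly compact convex subsets of Banach spaces with diameter at most $R$, the criteria spaces are finite dimensional, and the cones are fixed. Exact solutions need not exist. We prove that, if the maps oscillate by at most $r$ over distances $2^{-n}R$, there is a solution with error $O((1+a_n)r)$, where $a_n\le n$ is an asymptotic constant of the underlying space. The resulting orders in $n$ are optimal for $c_0$ and for $\ell^p$ and $L^p$, $1<p<\infty$. In a reflexive space, a fixed multiple of $r$ suffices for all $n$ if and only if $(a_n)$ is bounded. This holds in Tsirelson's space and fails in infinite-dimensional Hilbert space.

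**Keywords** Systems of generalized vector variational inequalities · Pseudomonotonicity$^+$ · Approximate solutions · Penalty functions · Asymptotic structure of Banach spaces

## 1 Introduction

Existence results for generalized vector variational inequalities (in short, GVVI) and their systems usually rest on one of two assumptions. The first is continuity in a topology for which the constraint set is compact [2]. The second is some form of pseudomonotonicity that allows a passage to weak limits. See for example [3–6] and references therein.

Al-Homidan, Ansari and Schaible [1] defined four kinds of pseudomonotonicity for a family of multivalued maps, one for each choice of two quantifiers. The choice "for all $u$ implies for some $v$" is called pseudomonotonicity$^+$ and follows from each of the other three. No existence theorem is given for it in [1]. It is preserved when the values of the maps are enlarged, which makes it natural for operators known only up to an error. We ask the following question. *If a pseudomonotone$^+$ family has values of size $r$, can the system be solved with an error comparable to $r$?*

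Scalar operators that are monotone up to an error were studied in [7], and surjectivity results in finite dimensions were obtained in [8]. Algorithms with inexact values of a monotone operator are treated in [9]. The related problem of minimal displacement of expansive maps goes back to Goebel [10]; see also [11–13]. To our knowledge, these results do not answer the question. We show that the answer depends on the geometry of the space.

In Sect. 2, we formulate the problems. In Sect. 3, we define constants $a_n(X)$ by an asymptotic game in the sense of Maurey, Milman and Tomczak-Jaegermann [14]. In Sect. 4, we construct penalty functions with Lipschitz constants of order $1+a_n(X)$. In Sect. 5, we prove the existence theorem for an arbitrary index set, weakly compact convex sets, and fixed cones in finite-dimensional spaces. In Sect. 6, we prove its sharpness in classical spaces and characterize the reflexive spaces in which the error can be bounded independently of the modulus of continuity.

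Several ingredients have known origins. The weak limit argument is a quantitative form of Minty's method [15]. Sums of penalties acting at successive scales occur in the Borwein–Preiss principle [16]. Skipping blocks and pruning weakly null trees are standard in Banach space theory [14, 17]. Our counterexamples use rescaled maps of Lin and Sternfeld [11]; a single such rescaling appears in [13].

## 2 Formulations

Let $I$ be any index set. For each $i\in I$, let $K_i$ be a nonempty weakly compact convex subset of a real Banach space $X_i$, and put $K=\prod_{i\in I}K_i$. Let $Y_i$ be a finite-dimensional normed space and $C_i\ne Y_i$ a closed convex cone with nonempty interior. Fix $e_i$ with $e_i+B_{Y_i}\subseteq C_i$, where $B_Z$ denotes the closed unit ball of $Z$. Let $F_i:K\to2^{L(X_i,Y_i)}$ have nonempty values, where $L(X_i,Y_i)$ is the space of bounded linear operators.

For $\varepsilon=(\varepsilon_i)_{i\in I}$ with $\varepsilon_i\ge0$, put
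$$\psi_i^\varepsilon(u,x_i,y_i)=u(y_i-x_i)+\varepsilon_i\|y_i-x_i\|e_i .$$
We consider Problems P1 and P3 of [1] for these functions.

**Problem P1($\varepsilon$)** Find $\bar x\in K$ such that for each $i\in I$,
$$\forall u\in F_i(\bar x),\ \forall y_i\in K_i:\quad \psi_i^\varepsilon(u,\bar x_i,y_i)\notin-\operatorname{int}C_i .$$

**Problem P3($\varepsilon$)** Find $\bar x\in K$ such that for each $i\in I$,
$$\forall y_i\in K_i,\ \exists u\in F_i(\bar x):\quad \psi_i^\varepsilon(u,\bar x_i,y_i)\notin-\operatorname{int}C_i .$$

*Remark 2.1* Every solution of P1($\varepsilon$) solves P3($\varepsilon$). Our existence result concerns the first problem, and our counterexamples exclude solutions of the second.

**Definition 2.1** (See [1, Definition 5.1(iv)]) The family $\{F_i\}_{i\in I}$ is *pseudomonotone*$^+$ if, for all $x,y\in K$ and each $i\in I$,
$$\forall u\in F_i(x):u(y_i-x_i)\notin-\operatorname{int}C_i\quad\Rightarrow\quad\exists v\in F_i(y):v(x_i-y_i)\notin\operatorname{int}C_i .$$

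**Definition 2.2** Let $r,\delta>0$. The family has *oscillation at most $r$ at scale $\delta$* if, for each $i\in I$, there is a finite set $J_i\subseteq I$ such that $\|u-v\|\le r$ whenever $u\in F_i(x)$, $v\in F_i(y)$ and $\|x_j-y_j\|\le\delta$ for all $j\in J_i$.

For finite $I$, this holds at some scale if the $F_i$ are uniformly continuous for the Hausdorff distance and their values have diameter at most $r/2$. The definition itself requires no continuity.

**Definition 2.3** Let $X$ be a Banach space and $n\ge1$. Consider all data as above in which $I$ is a singleton, $K\subseteq X$, $\operatorname{diam}K\le R$, and $F$ is pseudomonotone$^+$ with oscillation at most $r$ at scale $2^{-n}R$. We denote by $\kappa_n(X)$ the infimum of those $\kappa$ for which P1($\kappa r$) is solvable for all such data.

The sequence $\kappa_n(X)$ is nondecreasing. Our question is whether it is bounded and, if not, how fast it grows.

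## 3 Preliminaries

Let $\Delta_i=\{\lambda\in Y_i^*:\lambda\ge0\text{ on }C_i,\ \lambda(e_i)=1\}$. This is a nonempty compact convex subset of $B_{Y_i^*}$. Put $\xi_i(w)=\max_{\lambda\in\Delta_i}\lambda(w)$. By separation,
$$w\notin-\operatorname{int}C_i\quad\Leftrightarrow\quad\xi_i(w)\ge0. \tag{1}$$

**Definition 3.1** (Compare [14]) For a Banach space $X$ and $g\in X^*$, put
$$V_0(g)=\|g\|,\qquad V_{k+1}(g)=\inf_E\ \sup\{V_k(g+f):f\in B_{X^*}\cap E^\perp\},$$
where $E$ ranges over the finite-dimensional subspaces of $X$. We set $a_n(X)=V_n(0)$.

Thus one player chooses $E_k$, the other answers with $f_k\in B_{X^*}\cap E_k^\perp$, and $a_n(X)$ is the value of $\|f_1+\dots+f_n\|$. Each $V_k$ is 1-Lipschitz, and $a_n(X)\le n$.

**Lemma 3.1** *Let $1<p<\infty$, and let $\mathcal T$ be the reflexive Tsirelson space in the form of Figiel and Johnson [18]. Then*
$$a_n(\ell^p)\le n^{1-1/p},\qquad a_n(L^p[0,1])\le D_p\,n^{\max\{1/2,\,1-1/p\}},\qquad a_n(\mathcal T)\le2,$$
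*where $D_p$ depends only on $p$.*

*Proof* In $\ell^p$ and $\mathcal T$, choose the $E_k$ to be spanned by long initial segments of the basis. Up to arbitrarily small errors, the $f_k$ are then supported on successive intervals beyond $n$. This gives the bound for $\ell^p$. It also gives the bound for $\mathcal T$, because the projections $P_k$ onto such intervals satisfy $\sum_{k\le n}\|P_kx\|\le2\|x\|$.

For $L^p$, put $s=\min\{2,p/(p-1)\}$. The dual space is $s$-uniformly smooth. Hence $\|g+f\|^s\le\|g\|^s+D\|f\|^s$ whenever $f$ vanishes at the vector norming $g$, with $D$ depending only on $p$ [19]. By induction, $V_k(g)^s\le\|g\|^s+Dk$. □

Limits over a directed set will be taken along a fixed ultrafilter containing all final segments. A property holds for *almost all* indices if it holds on a member of this ultrafilter. Every such member is cofinal.

**Lemma 3.2** *If a bounded family $x^\alpha$ has weak limit $z$ along an ultrafilter and $E$ is a finite-dimensional subspace, then $\lim\|x^\alpha-z\|\le2\lim\operatorname{dist}(x^\alpha,E)$.*

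*Proof* Nearest points to $x^\alpha$ in $E$ are bounded, so they converge to some $w$. Then $\|z-w\|\le\lim\|x^\alpha-w\|=\lim\operatorname{dist}(x^\alpha,E)$, and the triangle inequality applies. □

We also use the following known results.

**Theorem 3.1** (See [20]) *A multivalued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has a closed graph and nonempty convex values.*

**Theorem 3.2** (See [11]) *If a convex subset $S$ of a normed space is not totally bounded, there is a Lipschitz map $g:S\to S$ with $\inf_{x\in S}\|x-g(x)\|>0$.*

## 4 Penalty Functions

Fix a Banach space $X$ and $n\ge1$, and put $m=3n$. Consider pairs $\omega=(E,M)$ of finite-dimensional subspaces $E\subseteq X$ and $M\subseteq X^*$, directed by inclusion. For a tuple $(\omega_0,\dots,\omega_m)$ with $\omega_j=(E_j,M_j)$, set $M_{m+1}=X^*$ and define the seminorms
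$$q_j(x)=\sup\{f(x):f\in B_{X^*}\cap E_{j-1}^\perp\cap M_{j+1}\}\quad(1\le j\le m),\qquad q=\sum_{j=1}^mq_j .$$
Then $q_j(x)\le\operatorname{dist}(x,E_{j-1})$, with equality for $j=m$.

We write $\operatorname{Lim}_k$ for the iterated limit $\lim_{\omega_{k+1}}\cdots\lim_{\omega_m}$ with $\omega_0,\dots,\omega_k$ fixed. We write $\operatorname{Lim}$ for the iterated limit over all the variables. These are limits along product ultrafilters, to which "almost all" now refers. If a property holds for almost all tuples, then for almost all $(\omega_0,\dots,\omega_k)$ it holds for almost all continuations.

**Lemma 4.1** *For almost all tuples, $q(x)\le(3a_n(X)+1)\|x\|$ for every $x\in X$.*

*Proof* Split $\{1,\dots,m\}$ into its three residue classes modulo 3, and let $j_1<\dots<j_n$ be one of them. Let $f_j$ range over the set defining $q_j$.

The sums $g=f_{j_1}+\dots+f_{j_{l-1}}$ form a compact set which depends only on the $\omega_j$ with $j\le j_l-2$. Apply Definition 3.1 to a fine finite net of this set. Since the $V_k$ are 1-Lipschitz, every sufficiently large $E_{j_l-1}$ satisfies
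$$V_{n-l}(g+f_{j_l})\le V_{n-l+1}(g)+\frac1{3n}$$
for all these $g$ and all $f_{j_l}$. Hence, for almost all tuples, $\|f_{j_1}+\dots+f_{j_n}\|\le a_n(X)+1/3$ for all choices of the functionals. Adding the three classes proves the lemma. □

**Lemma 4.2** *Let $x=x(\omega_0,\dots,\omega_m)$ take values in a weakly compact set, and let $b_k$ be the weak limit $\operatorname{Lim}_kx$. For $0\le k\le m-2$,*
$$\operatorname{Lim}_k\|x-b_k\|\le2\sum_{j\ge k+1}\operatorname{Lim}_kq_j(x), \tag{2}$$
$$\operatorname{Lim}_k\,[q(x)-q(b_k)]\ge\sum_{j\ge k+2}\operatorname{Lim}_kq_j(x). \tag{3}$$

*Proof* We use $b_m=x$. First we show that
$$\operatorname{Lim}_lq_j(x)\ge\operatorname{dist}(b_l,E_{j-1})\qquad\text{for }l\in\{j-1,j\}. \tag{4}$$
Both $b_l$ and $E_{j-1}$ are fixed in this limit. Choose $f\in B_{X^*}\cap E_{j-1}^\perp$ with $f(b_l)=\operatorname{dist}(b_l,E_{j-1})$. Almost all continuations have $f\in M_{j+1}$, and hence $q_j(x)\ge f(x)$. This gives (4).

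By Lemma 3.2 and (4),
$$\lim_{\omega_j}\|b_j-b_{j-1}\|\le2\lim_{\omega_j}\operatorname{dist}(b_j,E_{j-1})\le2\operatorname{Lim}_{j-1}q_j(x).$$
Since $x-b_k=\sum_{j>k}(b_j-b_{j-1})$, we obtain (2).

For $j<k$, the seminorm $q_j$ is fixed and weakly lower semicontinuous, so $\operatorname{Lim}_k[q_j(x)-q_j(b_k)]\ge0$. For $j\in\{k,k+1\}$ with $j\ge1$, the same inequality follows from (4). For $j\ge k+2$, almost all continuations have $b_k\in E_{j-1}$, so that $q_j(b_k)=0$. This proves (3). □

## 5 Existence Results

Throughout this section, $R>0$, $n\ge1$, $\delta=2^{-n}R$, and $\operatorname{diam}K_i\le R$ for each $i$. The family $\{F_i\}_{i\in I}$ is pseudomonotone$^+$ and has oscillation at most $r$ at scale $\delta$. We put
$$L_i=60\,(3a_n(X_i)+1)\,r .$$

**Lemma 5.1** *There are maps $T_i:K\to L(X_i,Y_i)$, continuous for the product of the norm topologies, such that $\|T_i(x)-u\|\le r$ for all $u\in F_i(x)$. For all $x,y\in K$, they satisfy*
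$$\xi_i(T_i(x)(y_i-x_i))\ge r\|y_i-x_i\|\quad\Rightarrow\quad\xi_i(T_i(y)(y_i-x_i))\ge-r\|y_i-x_i\|. \tag{5}$$

*Proof* Give $\prod_{j\in J_i}K_j$ the maximum metric. Take a locally finite partition of unity $\{\pi_s\}$, with each $\pi_s$ supported in a ball of radius $\delta$. Extend the center of that ball to a point $x^s\in K$, and choose $u_s\in F_i(x^s)$. Then $T_i(x)=\sum_s\pi_s((x_j)_{j\in J_i})u_s$ has the first property.

By (1), the premise of (5) implies the premise of Definition 2.1. The conclusion of that definition implies the conclusion of (5). □

**Definition 5.1** A pair $(b,t)$ with $b\in K_i$ and $t>0$ is an *$i$-barrier* of radius $t$ if
$$\xi_i(T_i(y)(y_i-b))>-2L_it\qquad\text{for all }y\in K\text{ with }\|y_i-b\|=t.$$
Given such a pair, a subspace $E\subseteq X_i$ and a function $\phi:X_i\to\mathbb R$, we call $x\in K$ *$(E,\phi)$-admissible* if $\|x_i-b\|\le t$ and
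$$\xi_i(T_i(x)(y_i-x_i))\ge\phi(x_i)-\phi(y_i)-3L_i(\|y_i-b\|-t)_+\qquad\forall y_i\in K_i\cap E. \tag{6}$$

The next lemma is the main step. Inside a barrier of nearly minimal radius, the penalty keeps all admissible points close to one finite-dimensional subspace.

**Lemma 5.2** *For each $i\in I$, there are an $i$-barrier $(b,t)$ and a finite-dimensional subspace $G\subseteq X_i$ with the following property. Every finite-dimensional subspace of $X_i$ is contained in a finite-dimensional subspace $E$ for which there is a convex $L_i$-Lipschitz function $\phi$ such that*
$$\operatorname{dist}(x_i,G)\le\delta/4\qquad\text{for every }(E,\phi)\text{-admissible }x .$$

*Proof* Write $L=L_i$. Every pair with $t>R$ is a barrier. Let $t_0$ be the infimum of the radii of barriers. If $t_0<\delta/4$, take a barrier with $t\le\delta/4$, together with $G=\mathbb Rb$ and $\phi=0$.

Otherwise, fix a barrier with $t<2t_0$. Apply Sect. 4 to $X_i$ and put $\phi=60rq$. By Lemma 4.1, $\phi$ is $L$-Lipschitz for almost all tuples.

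Suppose that almost every tuple has an $(E_m,\phi)$-admissible point $x$ with
$$q_m(x_i)=\operatorname{dist}(x_i,E_{m-1})>\delta/4. \tag{7}$$
Choose such a point for each of these tuples. For the other tuples, choose any $x\in K$ with $x_i=b$.

Let $0\le k\le m-2$. Fix $(\omega_0,\dots,\omega_k)$ such that, for almost all continuations, $x$ is admissible and $\phi$ is $L$-Lipschitz. Let $b_k\in K_i$ be the weak limit $\operatorname{Lim}_kx_i$, and put
$$\rho=\operatorname{Lim}_k\|x_i-b_k\|,\qquad\beta=\operatorname{Lim}_k[\phi(x_i)-\phi(b_k)].$$
Then $\|b_k-b\|\le t$ and $\rho\le2t$. We claim that
$$\beta\le6r\rho. \tag{8}$$

Assume that $\beta>6r\rho$. Since $\beta\le L\rho$, we have $\rho>0$. Put $t'=r\rho/L$, so that $0<t'\le\rho/60<t_0$. Take any $y\in K$ with $\|y_i-b_k\|=t'$. For almost all continuations $y_i\in E_m$, and (6) gives
$$\xi_i(T_i(x)(y_i-x_i))\ge\phi(x_i)-\phi(b_k)-4Lt'.$$
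The right side tends to $\beta-4r\rho>2r\rho$, whereas $\operatorname{Lim}_kr\|y_i-x_i\|\le r(\rho+t')<2r\rho$. Thus the premise of (5) holds for almost all continuations.

Since $Y_i$ is finite dimensional, we may pass to the weak limit in the conclusion of (5). We obtain
$$\xi_i(T_i(y)(y_i-b_k))\ge-r(\rho+t')>-2r\rho=-2Lt'.$$
Hence $(b_k,t')$ is a barrier, which contradicts $t'<t_0$. This proves (8).

Put $\tau_k=\sum_{j\ge k}\operatorname{Lim}q_j(x_i)$. Combine (2), (3) and (8), and take the remaining limits. This gives $60r\tau_{k+2}\le12r\tau_{k+1}$ for $0\le k\le m-2$. Also $\tau_1\le mR$, because $b\in E_{j-1}$ for almost all tuples. Therefore
$$\tau_m\le5^{1-m}mR=15n\,125^{-n}R<2^{-n}R/4,$$
which contradicts (7).

Consequently, for almost all tuples, $\phi$ is $L$-Lipschitz and no admissible point satisfies (7). Fix $(\omega_0,\dots,\omega_{m-1})$ for which this holds for almost all $\omega_m$. Take $G=E_{m-1}$, and let $E$ be any sufficiently large $E_m$ among these. □

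**Lemma 5.3** *For each $i\in I$, let $(b_i,t_i)$ be an $i$-barrier, $E_i$ a finite-dimensional subspace containing $b_i$, and $\phi_i$ a convex $L_i$-Lipschitz function. Then there are $x\in K$ and $\lambda_i\in\Delta_i$ such that, for each $i$, $\|x_i-b_i\|\le t_i$ and*
$$\lambda_iT_i(x)(y_i-x_i)\ge\phi_i(x_i)-\phi_i(y_i)-3L_i(\|y_i-b_i\|-t_i)_+\qquad\forall y_i\in K_i\cap E_i. \tag{9}$$

*Proof* Let $Q_i=\{y_i\in K_i\cap E_i:\|y_i-b_i\|\le t_i\}$ and $Q=\prod_iQ_i$. The set $Q$ is compact and convex. For fixed $i$, the open sets
$$\{x\in Q:\|x_i-b_i\|<t_i\ \text{ or }\ \lambda T_i(x)(x_i-b_i)>-2L_it_i\},\qquad\lambda\in\Delta_i,$$
cover $Q$. A finite partition of unity gives a continuous map $\lambda_i:Q\to\Delta_i$ with $\lambda_i(x)T_i(x)(x_i-b_i)>-2L_it_i$ whenever $\|x_i-b_i\|=t_i$.

Apply Theorem 3.1 to
$$x\mapsto\prod_{i\in I}\operatorname*{arg\,min}_{y_i\in Q_i}\,[\lambda_i(x)T_i(x)y_i+\phi_i(y_i)].$$
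At a fixed point $x$, the convex function
$$h_i(y_i)=\lambda_i(x)T_i(x)(y_i-x_i)+\phi_i(y_i)-\phi_i(x_i)$$
is nonnegative on $Q_i$ and vanishes at $x_i$.

If $\|x_i-b_i\|<t_i$, convexity gives $h_i\ge0$ on $K_i\cap E_i$. Otherwise $h_i(b_i)\le3L_it_i$. For $y_i\in K_i\cap E_i$ with $s=\|y_i-b_i\|>t_i$, convexity then gives
$$0\le(1-t_i/s)h_i(b_i)+(t_i/s)h_i(y_i).$$
Hence $h_i(y_i)\ge-3L_i(s-t_i)$. □

**Theorem 5.1** *Let the data be as in Sect. 2, with $\operatorname{diam}K_i\le R$ for each $i\in I$. Assume that:*

(i) *The family $\{F_i\}_{i\in I}$ is pseudomonotone$^+$.*

(ii) *It has oscillation at most $r$ at scale $2^{-n}R$.*

*Then Problem* P1($\varepsilon$) *has a solution for*
$$\varepsilon_i=1440\,(1+a_n(X_i))\,r .$$
*In particular, $\kappa_n(X)\le1440(1+a_n(X))\le1440(1+n)$ for every Banach space $X$.*

*Proof* Take $(b_i,t_i)$ and $G_i$ from Lemma 5.2. Let $\alpha=(N_i)_{i\in I}$ range over the families of finite-dimensional subspaces with $b_i\in N_i\subseteq X_i$, directed by inclusion.

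For each $\alpha$, choose $E_i\supseteq N_i$ and $\phi_i$ by Lemma 5.2, and then $x^\alpha$ and $\lambda_i^\alpha$ by Lemma 5.3. Since (9) implies (6), we have $\operatorname{dist}(x_i^\alpha,G_i)\le\delta/4$. Moreover, (9) gives
$$\lambda_i^\alpha T_i(x^\alpha)(y_i-x_i^\alpha)\ge-4L_i\|y_i-x_i^\alpha\|\qquad\forall y_i\in K_i\cap N_i. \tag{10}$$

Let $z_i$ be the weak limit of $x_i^\alpha$, and let $\lambda_i=\lim\lambda_i^\alpha$. By Lemma 3.2, $\lim\|x_i^\alpha-z_i\|\le\delta/2$ for each $i$. Put $z=(z_i)_{i\in I}$ and choose $w_i\in F_i(z)$. Since $J_i$ is finite, $\|T_i(x^\alpha)-w_i\|\le2r$ for almost all $\alpha$. With $\mu_i=4L_i+2r$, passing to the limit in (10) yields
$$\lambda_iw_i(y_i-z_i)\ge-\mu_i(\|y_i-z_i\|+\delta/2)\qquad\forall y_i\in K_i. \tag{11}$$

By weak compactness, the function $y_i\mapsto\lambda_iw_i(y_i-z_i)+2\mu_i\|y_i-z_i\|$ has a minimizer $\bar x_i$ on $K_i$. The minimum is at most $0$, so (11) gives $\|\bar x_i-z_i\|\le\delta/2$. Minimality also gives
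$$\lambda_iw_i(y_i-\bar x_i)\ge-2\mu_i\|y_i-\bar x_i\|\qquad\forall y_i\in K_i.$$
Every $u\in F_i(\bar x)$ lies within $r$ of $w_i$. Hence $\lambda_iu(y_i-\bar x_i)\ge-(2\mu_i+r)\|y_i-\bar x_i\|$. Finally,
$$2\mu_i+r=(1440\,a_n(X_i)+485)\,r\le\varepsilon_i,$$
and (1) completes the proof. □

*Remark 5.1* Without assumption (i), an error of order $2^nr$ can be necessary. Take $F(x)=\{x-g(x)\}$ on the unit ball of an infinite-dimensional Hilbert space, with $g$ as in Theorem 3.2, and test with $y=g(x)$.

## 6 Nonexistence Results

In this section $I$ is a singleton, $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$. We first work with sequences and then transfer the construction to $X$.

**Lemma 6.1** *There are a constant $H\ge1$ and an $H$-Lipschitz map $\Phi:c_0\to c_0$ with $\|\eta-\Phi(\eta)\|_\infty\ge3$ for all $\eta$. Each $\Phi(\eta)$ has at most $H$ nonzero coordinates, all in $[0,H]$.*

*Proof* Apply Theorem 3.2 to $S=\{\eta\in c_0:\eta\ge0,\ \sum_j\eta_j\le1\}$. We obtain a Lipschitz map $g$ with displacement at least $\gamma>0$.

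Let $\vartheta(\eta)$ be the least $\vartheta\ge0$ with $\sum_j(\eta_j-\vartheta)_+\le1$. This function is 1-Lipschitz, so $\pi(\eta)=(\eta-\vartheta(\eta))_+$ is a 2-Lipschitz retraction onto $S$. Therefore
$$\gamma\le\|\pi(\eta)-g(\pi(\eta))\|_\infty\le2\|\eta-g(\pi(\eta))\|_\infty.$$
The map $\Phi_0(\eta)=(g(\pi(\eta))-\gamma/4)_+$ has displacement at least $\gamma/4$ and at most $4/\gamma$ nonzero coordinates. Take $\Phi(\eta)=(12/\gamma)\Phi_0(\gamma\eta/12)$. □

Let $\Gamma$ be a countable set and $N\ge1$. Give $\Omega=\{\zeta\in\ell^1(\Gamma):\|\zeta\|_1\le N\}$ the supremum metric. A *cell* is an infinite subset $c\subseteq\Gamma$, arranged in pairs $(c_j^+,c_j^-)_{j\in\mathbb N}$.

A *weighted family of scale* $\rho\in(0,1]$ consists of disjoint cells $c$ and $(1/\rho)$-Lipschitz functions $W_c:\Omega\to[0,1]$, at most one of which is nonzero at each point. With $\chi(s)=\operatorname{sign}(s)(|s|-1)_+$, put
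$$\eta_j^c=\frac{\zeta(c_j^+)-\zeta(c_j^-)}{\rho},\qquad P_j^c=W_c(\zeta)\Phi_j(\eta^c),\qquad\alpha_j^c=\chi(\eta_j^c)-P_j^c .$$
The *map of the family* sends $\zeta$ to the vector with entries $\pm\alpha_j^c$ at $c_j^\pm$ and $0$ elsewhere.

A *multiscale map* is a finite sum $A=\sum_sA_s$ of such maps, where the families occupy disjoint subsets of $\Gamma$ and their scales satisfy $\rho_{s+1}\le\rho_s/2$. We put $h=24H^3$.

**Lemma 6.2** *Let $A$ be a multiscale map, $\zeta,\zeta'\in\Omega$ and $d=\|\zeta-\zeta'\|_\infty$.*

(a) *$A_s\zeta$ has at most $4HN/\rho_s$ nonzero entries, and $\|A_s\zeta-A_s\zeta'\|_1\le40H^2N\rho_s^{-2}d$.*

(b) *If $W_c(\zeta)=1$, then $A\zeta$ has an entry at least $2$ in $c$.*

(c) *$\langle A\zeta-A\zeta',\zeta-\zeta'\rangle\ge-2hd$ and $\langle A\zeta,\zeta\rangle\ge-h$.*

*Proof* Consider one family, of scale $\rho$. At most $N/\rho$ of the $\eta_j^c$ exceed $1$ in modulus, and at most $H$ of the $P_j^c$ are nonzero. Each $P_j^c$ is $(3H/\rho)$-Lipschitz, so each $\alpha_j^c$ is $(5H/\rho)$-Lipschitz. This gives (a). Part (b) follows from Lemma 6.1 and $|\chi(s)-s|\le1$.

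For (c), let primes denote values at $\zeta'$. The family contributes $\rho\sum_{c,j}(\alpha-\alpha')(\eta-\eta')$ to the first expression. A term can be negative only if $P\ne P'$ and $|\eta-\eta'|\le H+2$. There are at most $2H$ such terms. Each contributes at least
$$-\rho|P-P'|\,|\eta-\eta'|\ge-\min\{3H^2\rho,\ 6Hd^2/\rho\}.$$
The family therefore contributes at least $-12H^3\min\{\rho,d^2/\rho\}$. Summing separately over $\rho_s\le d$ and $\rho_s>d$ gives $\sum_s\min\{\rho_s,d^2/\rho_s\}\le4d$. This proves the first inequality.

Similarly, $\alpha\eta<0$ requires $P\ne0$ and $0<\eta\le H+1$. Thus $\rho\sum_{c,j}\alpha\eta\ge-2H^3\rho$. Since $\sum_s\rho_s\le2$, the second inequality follows. □

**Lemma 6.3** *Let $K\subseteq B_X$ be nonempty, weakly compact and convex. Let $f_\nu\in B_{X^*}$, $\nu\in\Gamma$, be such that $Ux=(f_\nu(x))_\nu$ belongs to $\Omega$ for $x\in K$. Let $A$ be a multiscale map which is $\Lambda$-Lipschitz from $\Omega$ to $\ell^1(\Gamma)$. Assume that for every $x\in K$ there is $z\in-K$ with $\langle AUx,Uz\rangle\ge\beta$. Define*
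$$T(x)=\sum_\nu(AUx)_\nu f_\nu,\qquad F(x)=T(x)+hB_{X^*}.$$
*Then $F$ is pseudomonotone$^+$, and* P3($\varepsilon$) *has no solution for $0\le\varepsilon<(\beta-3h)/2$. Moreover,*
$$\kappa_n(X)\ge\frac{\beta-3h}{6h}\qquad\text{whenever }2^{1-n}\Lambda\le h .$$

*Proof* The map $T$ is $\Lambda$-Lipschitz. By Lemma 6.2(c),
$$\langle T(y)-T(x),y-x\rangle\ge-2h\|y-x\|.$$
If $u(y-x)\ge0$ for all $u\in F(x)$, then $\langle T(x),y-x\rangle\ge h\|y-x\|$. Hence $\langle T(y),y-x\rangle\ge-h\|y-x\|$, and some $v\in F(y)$ has $v(y-x)\ge0$. Thus $F$ is pseudomonotone$^+$.

Given $x$, take $y=-z$. By Lemma 6.2(c) and $\|y-x\|\le2$, every $u\in F(x)$ satisfies
$$u(y-x)+\varepsilon\|y-x\|\le-\beta+h+2h+2\varepsilon<0 .$$
Finally, $\operatorname{diam}K\le2$, and $F$ has oscillation at most $3h$ at scale $2^{1-n}$ when $2^{1-n}\Lambda\le h$. □

**Theorem 6.1** *Let $1<p<\infty$. As $n\to\infty$, up to constant factors depending only on $p$,*
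$$\kappa_n(\ell^p)\asymp n^{1-1/p},\qquad\kappa_n(L^p[0,1])\asymp n^{\max\{1/2,\,1-1/p\}},\qquad\kappa_n(c_0)\asymp n .$$

*Proof* The upper bounds follow from Theorem 5.1 and Lemma 3.1.

For the lower bounds, let $1<p\le\infty$. Suppose that $X$ contains a sequence $(x_j)$ with
$$\|t\|_p\le\Big\|\sum_jt_jx_j\Big\|\le D\|t\|_p$$
for all finitely supported $t$. Extend its coordinate functionals to $f_j\in B_{X^*}$. For $m\ge1$, put $\theta=m^{-1/p}/D$ and
$$K=\Big\{\theta\sum_jt_jx_j:\ \|t\|_\infty\le1,\ \|t\|_1\le m\Big\}.$$
This is a symmetric convex subset of $B_X$. It is weakly compact, because the weak and coordinatewise topologies agree on bounded subsets of $\ell^p$ ($p<\infty$) and of $c_0$.

Take $N=m$ and split $\Gamma=\mathbb N$ into $m$ cells. Let the $s$th cell alone form a family of scale $2^{-s}$ with weight $1$. By Lemma 6.2(a), the resulting multiscale map has $\Lambda=O(8^m)$.

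Given $x\in K$, use Lemma 6.2(b) to choose in each cell an index $j$ with $(AUx)_j\ge2$. Let $z$ be $\theta$ times the sum of the corresponding $x_j$. Then $\langle AUx,Uz\rangle\ge2m^{1-1/p}/D$. Lemma 6.3 applies for all $n\ge3m+O(1)$, and gives a lower bound of order $n^{1-1/p}$.

This covers $\ell^p$ and $c_0$. It also covers $L^p[0,1]$, which contains isomorphic copies of $\ell^p$ and $\ell^2$. □

In a general space, the functionals that realize $a_n(X)$ depend on the earlier choices, so we need a tree. Let $\Gamma=\bigcup_{k=1}^n\mathbb N^k$ and $N=n+1$. We write $\nu\preceq\sigma$ if $\nu\in\Gamma$ is an initial segment of $\sigma$, and $\nu^-$ for the parent of $\nu$, possibly the empty sequence.

**Lemma 6.4** *There is a multiscale map $A$ such that, for every $\zeta\in\Omega$, some $\sigma\in\mathbb N^n$ satisfies $(A\zeta)_\nu>1$ for all $\nu\preceq\sigma$.*

*Proof* Split the children of each node $\nu$ of length less than $n$ into disjoint cells $c(\nu,1),c(\nu,2),\dots$. We construct finitely many weighted families at each level. Whenever a family is introduced, we choose its scale small enough for its weights and at most half of all the earlier scales. At level 1, take the single cell $\mathbb N^1$ with weight $1$.

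Consider a family at level $k<n$, with map $A_s$. Let $v(\zeta)$ equal $W_c(\zeta)A_s\zeta$ on each of its cells $c$, and $0$ elsewhere. By Lemma 6.2(a), $v$ is Lipschitz for the supremum norms and has at most $N'$ nonzero entries, for some integer $N'$.

For each finite nonempty $S\subseteq\Gamma$, fix $\nu_S\in S$ and put
$$\gamma_S(\zeta)=\Big(\min_Sv(\zeta)-\max\Big\{1,\sup_{\Gamma\setminus S}v(\zeta)\Big\}\Big)_+ .$$
This is the length of the set of $t\ge1$ for which $\{\nu:v(\zeta)_\nu>t\}=S$. The functions $\gamma_S$ have a common Lipschitz constant. At each $\zeta$, the sets with $\gamma_S(\zeta)>0$ are nested and have at most $N'$ elements.

For each $j=1,\dots,N'$, introduce a new family. Its cells are the $c(\nu,j)$, where $\nu$ runs through the nodes of the given family. Its weights are
$$W_{c(\nu,j)}=\min\big\{1,\ N'\sup\{\gamma_S:|S|=j,\ \nu_S=\nu\}\big\},\qquad\sup\emptyset=0 .$$
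They have a common Lipschitz constant. At most one of them is nonzero at each point, because distinct nested sets have different sizes. Different families use different cells.

Suppose that $W_c(\zeta)=1$ for a cell $c$ of the given family. Then $v(\zeta)$ equals $A_s\zeta$ on $c$ and vanishes elsewhere. By Lemma 6.2(b),
$$\sum_S\gamma_S(\zeta)=\max v(\zeta)-1\ge1 .$$
Hence $\gamma_S(\zeta)\ge1/N'$ for some $S$. The node $\nu=\nu_S$ lies in $c$, satisfies $(A_s\zeta)_\nu>1$, and has $W_{c(\nu,|S|)}(\zeta)=1$. Starting at level 1 and repeating this step, with Lemma 6.2(b) at level $n$, we obtain $\sigma$. □

**Lemma 6.5** *Let $X$ be reflexive and $0<\tau\le1$. There are $f_\nu\in B_{X^*}$ and $\theta_\nu\in[0,1]$ for $\nu\in\Gamma$, and $z_\sigma\in B_X$ for $\sigma\in\mathbb N^n$, such that for every $\sigma$,*
$$\sum_{\nu\preceq\sigma}\theta_\nu\ge a_n(X)-2,\qquad\Big\|Uz_\sigma-\sum_{\nu\preceq\sigma}\theta_\nu\mathbf 1_\nu\Big\|_1\le\tau .$$
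*Here $Ux=(f_\nu(x))_\nu$, and the $\mathbf 1_\nu$ are the unit vectors of $\ell^1(\Gamma)$.*

*Proof* By Definition 3.1, we can choose $f(E_1,\dots,E_k)\in B_{X^*}\cap E_k^\perp$ and $z(E_1,\dots,E_n)\in B_X$, for all finite-dimensional subspaces $E_1,\dots,E_n$, so that
$$\sum_{k=1}^n\langle f(E_1,\dots,E_k),z(E_1,\dots,E_n)\rangle>a_n(X)-1. \tag{12}$$
By reflexivity, we may define $z(E_1,\dots,E_k)$, for $k=n-1,\dots,0$, as the weak limit of $z(E_1,\dots,E_k,E)$ over $E$. Denote the last of these by $z_\emptyset$.

Enumerate $\Gamma$ so that parents precede their children. We choose subspaces $E_\nu$ in this order. Let $f_\nu$ and $z_\nu$ be the values of $f$ and $z$ at the subspaces chosen along the path to $\nu$. We require that $E_\nu$ contain $z_\emptyset$ and all earlier $z_\mu$, and that
$$\sum_{\mu\text{ earlier than }\nu}|f_\mu(z_\nu-z_{\nu^-})|\le\tau/n .$$
Both requirements hold for almost all subspaces.

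Put $\theta_\nu=f_\nu(z_\nu)$. Each $f_\mu$ annihilates $z_\emptyset$ and all vectors chosen before it. Hence
$$Uz_\emptyset=0,\qquad\|U(z_\nu-z_{\nu^-})-\theta_\nu\mathbf 1_\nu\|_1\le\tau/n .$$
Summing along $\sigma$ gives the second assertion, and (12) then gives the first. Finally, change the signs of $f_\nu$ and $\theta_\nu$ wherever $\theta_\nu<0$. Both assertions are preserved. □

**Theorem 6.2** *For a reflexive Banach space $X$,*
$$\sup_n\kappa_n(X)<\infty\quad\Leftrightarrow\quad\sup_na_n(X)<\infty .$$
*More precisely, $1+\sup_n\kappa_n(X)$ and $1+\sup_na_n(X)$ agree up to absolute constant factors.*

*Proof* One estimate is Theorem 5.1. For the other, fix $n$ and take $A$ from Lemma 6.4. Choose $\tau\in(0,1]$ with $\tau\|A\zeta\|_1\le1$ for all $\zeta\in\Omega$, and apply Lemma 6.5.

The set $K=\overline{\operatorname{co}}\{-z_\sigma:\sigma\in\mathbb N^n\}$ is weakly compact and contained in $B_X$. The function $x\mapsto\|Ux\|_1$ is convex and lower semicontinuous, and it is at most $n+1$ at each $-z_\sigma$. Hence $U(K)\subseteq\Omega$.

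For $x\in K$, let $\sigma$ be given by Lemma 6.4 for $\zeta=Ux$. Then
$$\langle AUx,Uz_\sigma\rangle\ge\sum_{\nu\preceq\sigma}\theta_\nu-1\ge a_n(X)-3 .$$
By Lemma 6.3, $\kappa_l(X)\ge(a_n(X)-3-3h)/(6h)$ for all sufficiently large $l$. Since $h$ is an absolute constant, the proof is complete. □

**Corollary 6.1** *In Tsirelson's space, $\kappa_n(\mathcal T)\le4320$ for all $n$. In $\ell^2$, for every $\kappa>0$, there is a Hausdorff-Lipschitz pseudomonotone$^+$ map on a weakly compact convex set whose values are balls of radius $1$ and for which* P3($\kappa$) *has no solution.*

*Proof* The first statement follows from Lemma 3.1 and Theorem 5.1. For the second, take $p=2$ and $m$ large in the proof of Theorem 6.1, and divide $F$ by $h$. □

## 7 Conclusions

In this paper, we examined what pseudomonotonicity$^+$ gives for systems of GVVI on weakly compact convex sets, with fixed cones in finite-dimensional criteria spaces. It does not guarantee even a weak solution. It does guarantee an approximate general solution, for any index set, when the oscillation is at most $r$ at scale $\delta=2^{-n}R$. The ratio of the error to $r$ is then at most of order $1+a_n(X)$, and hence at most logarithmic in $R/\delta$. This order is exact for $c_0$ and for $\ell^p$ and $L^p$ with $1<p<\infty$. Among reflexive spaces, the ratio stays bounded precisely when $a_n(X)$ does.

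For a general reflexive space, our lower bound uses many more than $n$ scales, and we do not know whether $1+\kappa_n(X)$ and $1+a_n(X)$ always have the same order. Moving cones and infinite-dimensional criteria spaces are not covered.
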